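\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\foc}{E_{\mathrm{foc}}}
\newcommand{\hal}{E_{\mathrm{hal}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Error Exponents of Almost-Fixed-Delay Streaming Codes with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bits arrive at a constant rate and are sent over a discrete memoryless channel with noiseless feedback. A decoder with a fixed delay is limited by the uncertainty-focusing bound, while a decoder that may occasionally be late can reach the much larger hallucination exponent. We study the codes in between. One encoder serves every nominal delay $d$. Up to constant factors, each bit is wrong with probability at most $e^{-Ed}$, and is late by more than $\ell$ channel uses with probability at most $e^{-\gamma\ell}$. For every channel with positive transition probabilities and positive capacity, we give a single-letter necessary and sufficient condition on $(E,\gamma)$, valid whenever $\gamma E/(\gamma+E)$ is at most a positive constant of the channel. This determines the best error exponent at every rate for small $\gamma$, and for every $\gamma$ at rates near capacity. For the binary symmetric channel and small erasure exponents, we also obtain the exact trade-off between the error and erasure exponents of such streaming codes.
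\end{abstract}

\section{Introduction}

Feedback improves reliability most when the decoder may choose when to decide. Lalitha and Javidi~\cite{LJ} asked how much of this freedom is really needed. They showed that a block code can reach Burnashev's exponent~\cite{Bur} even though it has a hard deadline and seldom runs past its nominal length.

A system that cares about the variability of its decoding time usually carries a stream, not an isolated block. The relevant quantity is then the delay of each bit, and the two extremes are different from those of block coding. With a fixed delay, the benchmark is the uncertainty-focusing bound of Sahai~\cite{Sah}. With a variable delay, it is the hallucination exponent of Horstein, Kudryashov, Sahai and Draper~\cite{Hor,Kud,SD}. The latter stays positive up to capacity, because old bits can be confirmed while new ones are sent.

The passage between these extremes is not a block coding problem. Channel uses spent on confirming one bit hold up the bits behind it, and a bit that has waited in the queue has less time left to be confirmed. The two effects feed each other. This paper accounts for both exactly, over the range of exponents stated below.

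\begin{example}\label{ex}
Take the binary symmetric channel (BSC) with crossover probability $0.2$, whose capacity is $0.193$ nats, and the rate $R=0.18$. The focusing exponent is $0.016$, Burnashev's exponent is $0.055$, and the hallucination exponent is $0.346$. We will see which part of this gap survives when the excess delay must have a prescribed exponential tail.
\end{example}

Throughout, the channel has positive transition probabilities and positive capacity, and the encoder does not depend on the nominal delay. Our contributions are the following.
\begin{itemize}
\item We characterize the achievable pairs of an error exponent $E$ and a delay-tail exponent $\gamma$ whenever $\gamma E/(\gamma+E)\le h_0$, where $h_0>0$ depends only on the channel (Theorem~\ref{thm:main}). The constant is explicit for binary-input symmetric channels. The answer is expressed through a two-parameter extension of Gallager's function.
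\item We show that the best $E$ tends to the hallucination exponent as $\gamma\to0$, at every rate below capacity. Near capacity there is a sharp threshold. Asymptotically, all of the hallucination exponent is available when $\gamma$ is at most the focusing exponent, and none of it when $\gamma$ is larger by a fixed factor (Corollary~\ref{cor}).
\item We also consider the criterion of~\cite{LJ}, in which the nominal delay is missed with probability $e^{-\gamma_0d}$. For the BSC, every rate below capacity and all small $\gamma_0$, we determine the best error exponent (Theorem~\ref{thm:ee}).
\end{itemize}

\subsection{Related Work}

Errors-and-erasures decoding goes back to Forney~\cite{For}. Nakibo\u{g}lu and Zheng~\cite{NZ} bounded its exponents for block codes with feedback, and the converse of~\cite{LJ} reduces to their problem. For recent work on block codes with feedback and no erasures, see~\cite{FL}.

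Encoders that serve all delays at once are the anytime codes of Sahai and Mitter~\cite{SM}; see~\cite{LKJK} for a construction on the BSC. Sahai~\cite{Sah} showed that his bound is attained on erasure channels and when a low-rate noiseless control link is available. His scheme for general channels loses a share of the channel uses to control messages. The works~\cite{Hor,Kud,SD} treat late decisions without an exponential constraint on the delay. The hallucination exponent also arises in unequal error protection~\cite{BNZ,NGZC}. Guo and Kostina~\cite{GK} study the mean decoding time of a finite streaming source. Lee, Tan and Khisti~\cite{LTK} study streaming with erasures and without feedback in the moderate deviations regime. We know of no earlier exact result between the two extremes.

Several ingredients of our proofs are borrowed. Resending a description of the decoder's remaining uncertainty is due to Ahlswede~\cite{Ahl}; see also~\cite{OW}. Signalling an error by a constant input sequence is the idea of~\cite{Kud,BNZ}. Undoing errors by rewinding comes from interactive coding~\cite{Sch}. Our scheduling rule is in the spirit of Blackwell's approachability~\cite{Bla}. The moment estimates follow Gallager~\cite{Gal} and Ar{\i}kan~\cite{Ari}, and the converse of Section~\ref{sec:ee} starts from Haroutunian's change of channel~\cite{Har}.

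\underline{Notation:} Logarithms are natural unless a base is shown, and $x^+=\max\{x,0\}$. We write $W_x$ for a row of the channel, $PW$ for the output distribution under the input distribution $P$, $I(P,W)$ for mutual information, $D(\cdot\|\cdot)$ for divergence and $H_b$ for binary entropy. The Chernoff information is $\mathsf C(Q,Q')=\max_{0\le\lambda\le1}-\ln\sum_yQ(y)^{1-\lambda}Q'(y)^\lambda$. The value at $\lambda=1/2$ is the Bhattacharyya distance, and $d_B$ is the largest such distance between two rows of $W$.

Section~\ref{sec:types} defines the classes of codes. Section~\ref{sec:main} gives the main theorem and the coding scheme. Section~\ref{sec:ee} treats erasures, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Types of Streaming Codes}\label{sec:types}

The channel $W$ has finite alphabets, positive entries and capacity $C>0$. The source bits $B_1,B_2,\dots$ are independent and uniform. At rate $R>0$, bit $i$ arrives at time $t_i=\lceil i\ln2/R\rceil$, so $N(t)=\lfloor Rt/\ln 2\rfloor$ bits have arrived by time $t$.

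\begin{definition}
An \emph{encoder} is a sequence of maps $X_t=f_t(U,B^{N(t)},Y^{t-1})$, where $U$ is common randomness independent of the source. The receiver observes $\mathcal F_t=\sigma(U,Y^t)$.
\end{definition}

A \emph{mode} is a pair $(P,z)$ of an input distribution and an input letter. For $a\ge0$ and $0\le b\le1/2$, define
\begin{equation}\label{eq:E0}
E_0(a,b;P,z)=-\ln\sum_y W_z(y)^b\Big[\sum_xP(x)W_x(y)^{\frac{1-b}{1+a-b}}\Big]^{1+a-b},
\qquad E_0(a,b)=\max_{P,z}E_0(a,b;P,z).
\end{equation}
At $b=0$ this is Gallager's function. At $a=0$ it is the log-moment function for testing $PW$ against $W_z$.

\subsection{Fixed-Delay Codes}

Here bit $i$ is decoded at time $t_i+d$, and the exponent of the error probability is measured with respect to $d$. Let
\[
\foc(R)=\max\{h\ge0:E_0(h/R,0)\ge h\}.
\]
\begin{fact}[\cite{Sah}]
On symmetric channels, the fixed-delay error exponent is at most $\foc(R)$.
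\end{fact}

\subsection{Variable-Delay Codes}

Here the decoder may defer its decision beyond $t_i+d$ with a small probability. For $R\le C$, let
\[
\hal(R)=\max\Big\{\sum_j\lambda_jD(P_jW\|W_{z_j}):\ \sum_j\lambda_jI(P_j,W)\ge R\Big\},
\]
where the maximum is over finite mixtures $(\lambda_j)$ of modes $(P_j,z_j)$.
\begin{fact}[\cite{Hor,Kud,SD}]
On the BSC, the best variable-delay error exponent is $\hal(R)$.
\end{fact}
These two facts are not used in our proofs.

\subsection{Almost-Fixed-Delay Codes}

\begin{definition}\label{def:afd}
Let $E,\gamma>0$. An encoder \emph{attains} $(E,\gamma)$ if there is a constant $A$ with the following property. For every bit $i$ and integer $d\ge0$, the receiver has a stopping time $\tau$ and an estimate $\hat B_i$ formed at time $\tau$ such that
\[
\Pb(\hat B_i\ne B_i)\le Ae^{-Ed},\qquad \Pb(\tau>t_i+d+\ell)\le Ae^{-\gamma\ell}\quad\text{for all integers }\ell\ge0 .
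\]
The pair is \emph{achievable} at rate $R$ if, for every $\kappa\in(0,1)$, some encoder attains $(\kappa E,\kappa\gamma)$. We write $\mathcal E(R,\gamma)$ for the supremum of the achievable $E$.
\end{definition}

\begin{remark}
The tail bound does not depend on $d$. Every moment of the excess delay therefore stays bounded as $d$ grows. Our decoders also obey the hard deadline $\tau\le t_i+d+\lceil Ed/\gamma\rceil$.
\end{remark}

\section{Rate-Reliability of Almost-Fixed-Delay Codes}\label{sec:main}

To a pair $(E,\gamma)$ we associate
\[
h=\frac{\gamma E}{\gamma+E},\qquad s=\frac{\gamma}{\gamma+E}.
\]

\begin{theorem}\label{thm:main}
There is a constant $h_0>0$, depending only on $W$, with the following property. For every $R>0$ and every pair $(E,\gamma)$ with $h\le h_0$, the pair is achievable at rate $R$ if and only if
\begin{equation}\label{eq:cond}
\min_{0\le\theta\le1}E_0\Big(\frac{\theta h}{R},\,(1-\theta)\bar s\Big)\ \ge\ h,\qquad \bar s=\min\{s,1/2\}.
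\end{equation}
For a binary-input output-symmetric channel one may take $h_0=\frac12\mathsf C\big(\frac{W_0+W_1}2,W_1\big)$.
\end{theorem}

Since $h<\gamma$, the theorem determines $\mathcal E(R,\gamma)$ at every rate when $\gamma\le h_0$. The constraint at $\theta=1$ concerns only the backlog of bits, and the one at $\theta=0$ concerns only their confirmation. The intermediate constraints describe noise that hinders both. The maximum over modes lies inside the minimum over $\theta$, and accordingly our encoder changes its mode in response to the noise.

\begin{corollary}\label{cor}
Let $0<R<C$.
\begin{enumerate}
\item[(i)] $\mathcal E(R,\gamma)\to\hal(R)$ as $\gamma\to0$.
\item[(ii)] If $\foc(R)\le h_0$, which holds for all $R$ near $C$, then \eqref{eq:cond} characterizes all achievable pairs. In this case $\mathcal E(R,\gamma)=(1/\foc(R)-1/\gamma)^{-1}$ for $\gamma\ge2\foc(R)$.
\item[(iii)] Fix $\lambda>0$ and let $R\uparrow C$. Then $\mathcal E(R,\lambda\foc(R))$ tends to $\hal(C)>0$ if $\lambda\le1$, and to $0$ if $\lambda>1$.
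\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:thm}. The first step is to express Definition~\ref{def:afd} through the posterior error probability
\[
\eps_i(t)=\min_{v\in\{0,1\}}\Pb(B_i=v\mid\mathcal F_t),\qquad t\ge t_i .
\]

\begin{lemma}\label{lem:mom}
(a) If an encoder attains $(E,\gamma)$, then $\E[\eps_i(t)^s]\le A'(1+t-t_i)e^{-h(t-t_i)}$ for a constant $A'$ and all $i$ and $t\ge t_i$.

(b) If $\E[\eps_i(t)^{s'}]\le A'e^{-h'(t-t_i)}$ for some $h'>h$, some $s'\in(0,s]$ and all $i$ and $t\ge t_i$, then the encoder attains $(E,\gamma)$.
\end{lemma}
The proof is in Appendix~\ref{app:mom}.

\subsection{Achievability: A Rewinding Code with Two Queues}\label{sec:scheme}

\begin{proposition}\label{prop:ach}
Let $0<h<d_B/3$ and $0<s\le1/2$. Suppose that for each $\theta\in[0,1]$ there is a mode $(P,z)$ with
\[
E_0\big(\theta h/R,(1-\theta)s;P,z\big)>h\qquad\text{and}\qquad\mathsf C(PW,W_z)>2h .
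\]
Then some encoder satisfies $\E[\eps_i(t)^s]\le Ae^{-h(t-t_i)}$ for a constant $A$ and all $i$ and $t\ge t_i$.
\end{proposition}

By compactness, finitely many modes suffice. We assign one of them to each $\theta$. Let $\xi>2h$ be the smallest of $2d_B/3$ and the Chernoff informations of these modes. Choose $\eta>0$ such that $h+4\eta<\xi$ and the assigned mode has $E_0\ge h+4\eta$ for every $\theta$.

The code has integer parameters $g$ (a multiple of three), $\nu$ and $M$, chosen large in this order. Put $n=\nu g$. Let $P_{\min}$ be the least positive probability in any of the modes. Let $c\ge2$ be the least integer for which $k=2^{c-1}-1$ satisfies $2^k\ge P_{\min}^{-n}$. Thus $k=O(n)$ and $c=O(\log n)$. Time is divided into \emph{slots} of $g$ channel uses.

\begin{enumerate}
\item[(i)] \underline{Frames.} A frame uses one mode $(P,z)$ and has $m=\nu+c$ slots. In its $\nu$ data slots the encoder sends one of $2^k$ random codewords of length $n$, with i.i.d.\ letters of law $P$. Let $G$ be the number of codewords at least as likely as the one sent, and put $J=k-\lceil\log_2G\rceil\in\{0,\dots,k\}$. Given $J$, the index sent is specified by $k-J$ bits: its position in the list of codewords sorted by likelihood, with ties broken by index. The $c$ control slots carry one bit each, namely the $c-1$ digits of $J$ and one \emph{literal} bit.

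The \emph{outcome} of the frame is $o=(\mathsf T,J)$, where $\mathsf T$ is the type of the $n$ data outputs. Let $Q(o)$ be its probability in the experiment just described. This does not depend on the index sent. Let $Q_z(\mathsf T)$ be the probability of the type $\mathsf T$ under $W_z^n$. The \emph{score} of the outcome is
\[
u(o)=\Big(\ln\frac{Q(o)}{Q_z(\mathsf T)}-\eta n\Big)^+ .
\]

\item[(ii)] \underline{Packets.} The source is cut into packets of $M$ bits, which are served in order. The encoder keeps a \emph{description} of the current packet, initially the packet itself. A frame is \emph{idle} if the current packet had not fully arrived by the end of the previous frame. It then sends index $0$ and literal bit $0$.

Otherwise, if the description has at least $k$ bits, its first $k$ bits are sent as the index and are replaced by the $k-J$ bits of the list position. The literal bit is $0$. If the description is shorter, index $0$ is sent, and the first bit of the description is removed and sent as the literal bit. The packet is \emph{complete} when its description is empty. The receiver tracks the length of the description from the control bits, and recovers a complete packet by undoing these steps.

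\item[(iii)] \underline{Rewinding.} The receiver keeps a stack, which the encoder knows by feedback. An entry records the time of a slot and its content. The content is the codebook columns and the outputs for a data slot, and the decoded bit for a control slot. Read from the bottom, the entries form frames. The next slot is the one needed to continue them, and all bookkeeping is computed from the stack. Every data slot draws fresh codebook columns from $U$.

The stack is \emph{correct} if each of its control bits is the one that the encoder meant to send. On a correct stack the encoder proceeds as above. On an incorrect stack it sends an \emph{alarm}. In a data slot the alarm is $z^g$, and the receiver performs a maximum-likelihood test of $(PW)^g$ against $W_z^g$. In a control slot, the bit $0$, the bit $1$ and the alarm are the words $(x,x',x')$, $(x',x,x')$ and $(x',x',x)$, with each letter repeated $g/3$ times. Here $x,x'$ attain $d_B$, and decoding is by maximum likelihood.

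If it detects an alarm, the receiver discards the slot and pops the top entry. Otherwise it pushes the slot. On an empty stack it always pushes.

\item[(iv)] \underline{Choice of mode.} Let frame $f$ of the stack end at time $T_f$, with $T_0=0$. Let $J_f$ and $u_f$ be its recorded value of $J$ and its score, and let $L_f=T_f-T_{f-1}$. Put $\lambda=\frac{h\ln2}{R}\cdot\frac{M}{M+k^2}$. Starting from $Z_0=Z_0'=0$, define
\begin{equation}\label{eq:queues}
Z_f=(Z_{f-1}-\lambda J_f)^++hL_f,\qquad
Z'_f=\max\big\{Z'_{f-1}-su_f,\ (Z_{f-1}-\lambda J_f)^+\big\}+hL_f .
\end{equation}
Here $Z_f$ measures the work left to deliver the bits, and $Z_f'\ge Z_f$ the work left to deliver and confirm them. Let $\Lambda=(\lambda k+s\max u)^2$, where the maximum is over modes and outcomes. Let $\phi(x)$ equal $0$ for $x\le0$, $x^2/(2\Lambda)$ for $0\le x\le\Lambda$, and $x-\Lambda/2$ for $x\ge\Lambda$. Frame $f$ uses the mode assigned to
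\[
\theta_f=1-\phi'(Z'_{f-1}-Z_{f-1}).
\]
\end{enumerate}

Control slots take a vanishing share of the time. They need not be reliable on the scale of the delay, because every later data slot checks them at no cost in rate. The analysis is in Appendix~\ref{app:ach}.

\subsection{Converse for Almost-Fixed-Delay Codes}

The converse does not require $h$ to be small.

\begin{proposition}\label{prop:conv}
If $(E,\gamma)$ is achievable at rate $R$, then $h\le\foc(R)$. If also $\gamma\le E$, then \eqref{eq:cond} holds.
\end{proposition}

The proof, in Appendix~\ref{app:conv}, follows one potential that combines the posterior odds of the first bit with a R\'enyi entropy of the later bits.

\medskip\noindent\textbf{Example~\ref{ex} (Revisited).}
For the BSC with crossover probability $p<1/2$, put $\bar p=1-p$, $\psi(v)=\ln(p^v+\bar p^v)$, $r=1+a-b$ and $\beta=(1-b)/r$. Then
\begin{equation}\label{eq:bsc}
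E_0(a,b)=\begin{cases}(a-b)\,\psi\big(-\frac{b}{a-b}\big)-r\,\psi(\beta),& a>b\text{ and }\frac b{a-b}\le\beta,\\[2pt]
-\ln\big(p^b\bar p^{1-b}+\bar p^bp^{1-b}\big),&\text{otherwise.}\end{cases}
\end{equation}
Indeed, we may assume $P(z)\le1/2$ (Appendix~\ref{app:E0}). We then minimize $p^bv_1^r+\bar p^bv_2^r$ subject to $v_1+v_2=e^{\psi(\beta)}$ and $1\le v_1/v_2\le(\bar p/p)^\beta$. The minimum is at $v_1/v_2=(\bar p/p)^{b/(a-b)}$ in the first case, and at the upper endpoint in the second.

For $p=0.2$ we have $h_0\approx0.026$, so Theorem~\ref{thm:main} covers every $\gamma$ when $R\ge0.172$. At $R=0.18$ it gives $\mathcal E\approx0.31$ for $\gamma=0.01$, and $\mathcal E\approx0.023$ for $\gamma=0.05$.

\section{Error and Erasure Exponents of Streaming Codes}\label{sec:ee}

The criterion of~\cite{LJ} constrains the probability of missing the nominal time, which amounts to an erasure probability.

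\begin{definition}
An encoder \emph{attains $(E,\gamma_0)$ with erasures} if there is a constant $A$ such that, for all $i$ and $d$, some decoder for $B_i$ at time $t_i+d$ erases with probability at most $Ae^{-\gamma_0d}$ and outputs the wrong bit with probability at most $Ae^{-Ed}$. Achievability is defined by scaling, as in Definition~\ref{def:afd}. The supremum of the achievable $E$ is $\mathcal E_{\rm ee}(R,\gamma_0)$.
\end{definition}

For $0<s\le1/2$, let $h_R(s)$ be the largest $h\in[0,h_0]$ that satisfies \eqref{eq:cond}.

\begin{theorem}\label{thm:ee}
Let $0<R<C$ and $\gamma_0>0$. Whenever the supremum below is positive,
\begin{equation}\label{eq:ee}
\mathcal E_{\rm ee}(R,\gamma_0)\ \ge\ \gamma_0+\sup_{0<s\le1/2}\frac{h_R(s)-\gamma_0}{s}.
\end{equation}
For the BSC there is $\gamma_1(R)>0$ such that equality holds for all $\gamma_0<\gamma_1(R)$.
\end{theorem}

The proof is in Appendix~\ref{app:ee}. Instead of erasing, the decoder can wait and decide at delay $Kd$. For $K\ge E/h_R(s)$ this does not lower the error exponent. So the theorem also applies to streaming codes with the $(\gamma_0,K)$ constraints of~\cite{LJ}, once $K$ is large enough.

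Proposition~\ref{prop:conv} does not give the converse here, since an erasure constraint fixes only one point of the delay tail. We use instead the following bound, proved in Appendix~\ref{app:hardy}. It follows a chain of bits whose confirmation periods are disjoint and grow geometrically.

\begin{proposition}\label{prop:hardy}
On the BSC with crossover probability $p<1/2$, let $(E,\gamma_0)$ be achievable with erasures, where $E>\gamma_0$. Let $\alpha>1$, and let $q\in(p,1/2)$ satisfy $D_q:=D(q\|p)<\gamma_0$. Put $\zeta=1-D_q/\gamma_0$ and $\mu=(\alpha-1)\psi\big(-\frac1{\alpha-1}\big)-\alpha H_b(q)$. Then
\begin{equation}\label{eq:hardy}
\mu-D_q\ \ge\ \Big(\sqrt{\alpha R\zeta}+\sqrt{(E-\gamma_0)(1-\zeta)}\Big)^2 .
\end{equation}
\end{proposition}

\section{Conclusion and Future Work}\label{sec:conc}

In the range $h\le h_0$, one two-parameter function gives the exact price, in error exponent, of bounding the tail of the decoding delay of a stream. Near capacity this price is asymptotically zero up to the focusing exponent, and beyond it the whole gain is lost.

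Three questions remain open here. We have not determined the region for $h>h_0$, where our two bounds need not agree. We have proved the converse for erasures only for the BSC and small $\gamma_0$. Finally, our converses concern an encoder that serves all delays, and an encoder designed for one known delay may do better.

\appendix

\subsection{Properties of $E_0$}\label{app:E0}

\begin{lemma}\label{lem:E0}
The following hold for $a\ge0$ and $0\le b\le1/2$.
\begin{enumerate}
\item[(a)] $E_0(a,b;P,z)$ is nonnegative, bounded, analytic, jointly concave in $(a,b)$ and nondecreasing in $a$. Uniformly over modes, it equals $aI(P,W)+bD(PW\|W_z)+O((a+b)^2)$.
\item[(b)] If $E_0(a,b)\ge h>0$ and $0<\kappa<1$, then $E_0(\kappa a,b)>\kappa h$.
\item[(c)] There is $h_0\in(0,d_B/3]$ with two properties. First, if $h<h_0$ and $E_0(a,b)>h$, then some mode has $E_0(a,b;P,z)>h$ and $\mathsf C(PW,W_z)>2h$. Second, every $P$ has a letter $z$ with $E_0(0,1/2;P,z)\ge h_0$. For symmetric binary-input channels, the value in Theorem~\ref{thm:main} has these properties.
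\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write $r=1+a-b$, $\beta=(1-b)/r$ and $f(y)=[\sum_xP(x)W_x(y)^\beta]^r$.

(a) The function $\ln f(y)$ is the perspective of a log-moment function, evaluated at an affine function of $(a,b)$. So it is convex, and so is $\ln\sum_yW_z(y)^bf(y)$. Also, $f(y)^{1/(1-b)}$ is the power mean of order $\beta$ of the numbers $W_x(y)$. It is nonincreasing in $a$ and lies between $\min_{x}W_x(y)$ and $PW(y)$. This gives monotonicity, boundedness and, by H\"older's inequality, nonnegativity. The expansion is Taylor's formula at the origin. It is uniform because $W$ is positive.

(b) The case $a=0$ is clear. For $a>0$, take an optimal mode. Concavity and nonnegativity give $E_0(\kappa a,b;P,z)\ge\kappa E_0(a,b;P,z)$. Equality would make the function linear with positive slope on $[0,a]$. By analyticity it would be so on $[0,\infty)$, which contradicts boundedness.

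(c) The rows of $W$ are not all equal. By compactness, $\max_zE_0(0,1/2;P,z)$ is therefore bounded away from zero uniformly in $P$, which gives the second property. Likewise $\max_zD(PW\|W_z)\ge2D_0$ for some $D_0>0$ and all $P$.

Let $a+b\le\delta$ and take an optimal mode. If $b>0$, then $z$ minimizes
\[
\sum_yW_z(y)^bf(y)=\sum_yf(y)+b\sum_yf(y)\ln W_z(y)+O(b^2),
\]
and $f=PW+O(\delta)$. Hence $D(PW\|W_z)\ge2D_0-O(\delta)\ge D_0$ for a small fixed $\delta$. If $b=0$, we are free to choose such a $z$. On the compact set of modes with $D(PW\|W_z)\ge D_0$, the Chernoff information is bounded away from zero.

For $a+b\ge\delta$, use one fixed mode with $I(P,W)>0$ and $PW\ne W_z$. Its function $E_0$ is positive away from the origin. By compactness and monotonicity in $a$, it is bounded away from zero on this region. Any small enough $h_0$ now has the first property.

Now let $W$ be symmetric with inputs $0$ and $1$, so that $W_1(y)=W_0(\bar y)$ for an involution $y\mapsto\bar y$. Assume $P(0)\ge1/2$. Then
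\[
\sum_y\big(W_0(y)^b-W_1(y)^b\big)f(y)=\tfrac12\sum_y\big(W_0(y)^b-W_1(y)^b\big)\big(f(y)-f(\bar y)\big)\ge0,
\]
so $z=1$ is optimal. The sum $\sum_y(PW)^{1-\lambda}W_1^\lambda$ is concave in $P(1)$ and largest at $P(1)=1$, so it is nondecreasing in $P(1)$. Hence $\mathsf C(PW,W_1)\ge\xi_0:=\mathsf C(\frac{W_0+W_1}2,W_1)$. The Bhattacharyya distance is at least half the Chernoff information, by concavity in $\lambda$. So $h_0=\xi_0/2$ has both properties. Finally,
\[
\sum_y\big(\tfrac{W_0+W_1}2\big)^{1-\lambda}W_1^\lambda\ge\tfrac12(1+e^{-d_B})\ge e^{-d_B/2},
\]
so $h_0\le d_B/4$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

(a) Let $\Delta=t-t_i$ and $d\le\Delta$. On $\{\tau\le t\}$ the estimate is $\mathcal F_t$-measurable, so $\E[\eps_i(t);\tau\le t]\le Ae^{-Ed}$. Therefore
\[
\Pb(\eps_i(t)>e^{-v})\le Ae^{v-Ed}+Ae^{-\gamma(\Delta-d)}.
\]
For $0\le v\le E\Delta$, choose $d=\lfloor(v+\gamma\Delta)/(E+\gamma)\rfloor$. The right side is then at most $A(e^E+1)e^{sv-h\Delta}$. Now integrate $\Pb(\eps_i(t)>e^{-v})$ against $se^{-sv}dv$. The range $v>E\Delta$ contributes at most $e^{-sE\Delta}=e^{-h\Delta}$.

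(b) The hypothesis also holds with $s'=s$. Put $v_\ell=Ed-\gamma\ell$. Stop at the first time $t_i+d+\ell$, $\ell\ge0$, at which $\eps_i\le e^{-v_\ell}$, and output the more likely value. This happens by $\ell=\lceil Ed/\gamma\rceil$. We have
\[
sv_\ell-h(d+\ell)=-\gamma\ell,\qquad (1-s)v_\ell+h(d+\ell)=Ed .
\]
By Markov's inequality and the first identity, $\Pb(\tau>t_i+d+\ell)\le A'e^{-\gamma\ell}$. By the second, the error probability is at most
\[
\sum_{\ell\ge0}e^{-(1-s)v_\ell}\,\E[\eps_i(t_i+d+\ell)^s]\le A'e^{-Ed}\sum_{\ell\ge0}e^{-(h'-h)\ell}.
\]

\subsection{Proof of Proposition~\ref{prop:ach}}\label{app:ach}

\emph{Step 1: one frame.} Let $a=\theta h/R$ and $b=(1-\theta)s$, and use the mode assigned to $\theta$. We show that, uniformly in $\theta$,
\begin{equation}\label{eq:frame}
\sum_oQ(o)\,2^{-aJ}e^{-bu(o)}\le O(n)\,e^{-(h+3\eta)n}.
\end{equation}
Put $a'=a/(1-b)$ and $\beta=1/(1+a')$. Given the codeword $x^n$ sent and the output $y^n$, the variable $G-1$ is binomial with $2^k-1$ trials. Its success probability $\varpi$ satisfies
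\[
P_{\min}^n\le\varpi\le\sum_{\bar x^n}P^n(\bar x^n)\Big(\frac{W^n(y^n|\bar x^n)}{W^n(y^n|x^n)}\Big)^{\beta}.
\]
Since $2^k\varpi\ge1$, each integer moment of $G/(2^k\varpi)$ is bounded by a constant. Also $2^{-J}\le2G/2^k$, and $a'\le2h/R$. Hence
\[
Q(\mathsf T,J)\,2^{-a'J}\le O(1)\,\E[\varpi^{a'};Y^n\in\mathsf T]\le O(1)\sum_{y^n\in\mathsf T}\prod_{j=1}^n\Big[\sum_xP(x)W_x(y_j)^\beta\Big]^{1/\beta}.
\]
By the definition of the score, each term of \eqref{eq:frame} is at most $e^{\eta n}\big(Q(o)2^{-a'J}\big)^{1-b}Q_z(\mathsf T)^b$. Both the product above and $W_z^n(y^n)$ are constant on the type class. Summing over $\mathsf T$ and over the $k+1$ values of $J$ therefore gives $O(n)e^{\eta n}e^{-nE_0(a,b;P,z)}$. This proves \eqref{eq:frame}.

We take $M$ so large that $e^{-\theta\lambda J}\le2\cdot2^{-aJ}$ for all $\theta$ and all $J\le k$.

\emph{Step 2: the queues bound the delay.} Consider any stack, correct or not. Let bit $i$ lie in packet $p$, and suppose that this packet is not complete after $f-1$ frames. We claim that
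\begin{equation}\label{eq:age}
h(T_f-t_i)\le Z_f+O(1).
\end{equation}
Here and in Step 6, $O(1)$ may depend on the parameters of the code, but not on $i$, the time or the stack.

Let $e\le f$ be the last idle frame. It exists because frame $1$ is idle. Let $p_0\le p$ be the current packet in frame $e$. Then
\[
T_{e-1}<t_{p_0M}\le t_{pM}+1-(p-p_0)M\ln2/R .
\]
The values of $J$ in the frames that serve one packet sum to at most $M+k^2$. Indeed, those that shorten the description sum to at most $M$, and there are at most $k$ others. Thus
\[
Z_f\ge h(T_f-T_{e-1})-\lambda\big[k+(p-p_0+1)(M+k^2)\big].
\]
By the choice of $\lambda$, the terms in $p-p_0$ cancel. Since $t_{pM}-t_i=O(1)$, this proves \eqref{eq:age}.

Suppose that the stack has $f$ complete frames. Let $S_i$ be the sum of the scores of those that follow the completion of packet $p$, with $S_i=0$ if the packet is not complete. By \eqref{eq:queues} and \eqref{eq:age},
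\begin{equation}\label{eq:age2}
h(T_f-t_i)-sS_i\le Z'_f+O(1).
\end{equation}

\emph{Step 3: a potential.} Let $\Psi_f=\exp(Z_f+\phi(Z'_f-Z_f))$, so that $\Psi_f\ge e^{Z'_f-\Lambda/2}$. Put $w_\theta(o)=\exp\big(\frac12-\theta\lambda J-(1-\theta)su(o)\big)\le e^{1/2}$. We claim that
\begin{equation}\label{eq:drift}
\Psi_f\le e^{hL_f}\big(w_{\theta_f}(o_f)\,\Psi_{f-1}+e^{\Lambda/2}\big).
\end{equation}
Let $x=Z_{f-1}-\lambda J_f$ and $x'=Z'_{f-1}-su_f$. Then $\ln\Psi_f-hL_f=x^++\phi(x'-x^+)$. If $x\ge0$ or $x'>\Lambda$, this equals $x+\phi(x'-x)$. Otherwise it is at most $\Lambda/2$. The derivative $\phi'$ is $1/\Lambda$-Lipschitz and $|\lambda J_f-su_f|\le\sqrt\Lambda$, so
\[
x+\phi(x'-x)\le\ln\Psi_{f-1}-\lambda J_f+(1-\theta_f)(\lambda J_f-su_f)+\tfrac12 .
\]
This proves \eqref{eq:drift}.

\emph{Step 4: the cost of rewinding.} Call a slot \emph{faulty} if the receiver does not do what the encoder intends. The intended action is to push data or the intended bit on a correct stack, and to pop on an incorrect one. On a correct stack the outputs of a data slot are i.i.d.\ with law $PW$, because the codebook columns are fresh. So, given the source and the past, the Chernoff and Bhattacharyya bounds show that a slot is faulty with probability at most $\epsilon=2e^{-g\xi}$.

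If an entry is pushed and later popped, at least one of these two slots is faulty. Indeed, after a push that is not faulty the stack is correct, and the pop is made from that same stack.

Call a run of slots an \emph{excursion} if it returns to its initial stack without popping any entry of that stack. An excursion has even length $2v$ and contains at least $v$ faults. Its conditional probability is therefore at most $\omega(2v)=(4\epsilon)^v$. Set $\omega=0$ at odd lengths. Since $\xi>2h$ and $\xi>h+4\eta$, we can fix $g$ so that
\[
\Omega:=\sum_{l\ge0}\omega(l)e^{hgl}\le e^{\eta g/2},\qquad\epsilon\le e^{-(h+4\eta)g}.
\]

Condition on the source and on the history up to a slot $j_0$ in which a push completes a frame. Suppose that this stack is still intact after slot $j$, and that on top of it lie exactly $r\le m$ entries, with given contents, pushed in slots $j_1<\dots<j_r$. All other slots after $j_0$ form excursions. The probability of this event is thus at most
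\begin{equation}\label{eq:dom}
\omega(j-j_r)\prod_{l=1}^r\omega(j_l-j_{l-1}-1)\cdot\pi,
\end{equation}
where $\pi$ is the probability that $r$ consecutive slots push these contents. The number $\pi$ does not depend on $j_1,\dots,j_r$. Summing over the times of a full frame gives a factor of at most $\Omega^m$. With the weight $e^{hL_f}$ included, the factor is $\Gamma=(\Omega e^{hg})^m$.

For a full frame, the sums of $\pi$ over contents are bounded as follows.
\begin{itemize}
\item If the stack is correct and stays correct, the outcome $o$ has weight at most $Q(o)$.
\item If the stack is correct and becomes incorrect, the total weight is at most $1$.
\item If the stack is incorrect at the start of the frame, let $Q^-(o)$ be the weight of $o$. Every push is faulty, so $\sum_oQ^-(o)\le\epsilon^m$. The data slots carry $z$, so $Q^-(o)\le Q_z(\mathsf T)$. Hence
\begin{equation}\label{eq:tilt}
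Q^-(o)e^{u(o)}\le Q^-(o)+e^{-\eta n}Q(o).
\end{equation}
\end{itemize}

\emph{Step 5: stability.} Put
\[
\rho_0=\sup_\theta\sum_o\big(Q(o)+Q^-(o)\big)w_\theta(o),\qquad\rho_1=\epsilon^m+e^{-\eta n}.
\]
By Step 1, $\rho_0\le O(n)e^{-(h+3\eta)n}$. Since $mg=n+O(\log n)$, we can fix $\nu$ so that $\Gamma\rho_0\le1/2$ and $\Omega^m\rho_1\le1/2$.

For a stack, let $\Psi$ be the potential of its last complete frame. Let $\Xi$ be the product of $e^{u_f}$ over its complete frames that were begun on an incorrect stack. Let $\mathcal C_j^+$ be the event that a push in slot $j$ completes a frame and leaves a correct stack, and define $\mathcal C_j^-$ likewise for an incorrect stack. The event $\mathcal C_0^+$ is sure and refers to the empty stack. Fix a horizon $j^*$ and set
\[
a^\pm=\max_{j\le j^*}\E[\Psi\Xi;\mathcal C_j^\pm],\qquad b^\pm=\max_{j\le j^*}\E[\Xi;\mathcal C_j^\pm].
\]
These numbers are finite, and $b^+\le1$. Decompose according to the slot in which the preceding frame of the stack was completed. Then \eqref{eq:drift}, \eqref{eq:dom} and \eqref{eq:tilt} give
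\begin{align*}
b^-&\le\Omega^m(1+\rho_1b^-),\\
a^+&\le1+\Gamma\big(\rho_0a^++e^{\Lambda/2}\big),\\
a^-&\le\Gamma\big(e^{1/2}a^++e^{\Lambda/2}+\rho_0a^-+e^{\Lambda/2}\rho_1b^-\big).
\end{align*}
Solving in this order bounds $a^+$ and $a^-$ independently of $j^*$.

At an arbitrary time $t$, the stack has some number $f$ of complete frames and $r<m$ further entries. One more use of \eqref{eq:dom} gives
\begin{equation}\label{eq:stable}
\sup_t\E\big[\Psi\,\Xi\,e^{h(t-T_f)}\big]\le e^{hg}\,\sup_{j^*}(a^++a^-)\sum_{r<m}\Omega(\Omega e^{hg})^r<\infty .
\end{equation}

\emph{Step 6: the moment bound.} Let $\tilde B_i$ be the value of bit $i$ recovered from the stack at time $t$, or $0$ if its packet is not complete. For any $\eps\ge0$ we have $\eps^s\le e^{-sS_i}+\eps\,e^{(1-s)S_i}$, as one sees by comparing $\eps$ with $e^{-S_i}$. Both $S_i$ and $\tilde B_i$ are $\mathcal F_t$-measurable, so
\[
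\E[\eps_i(t)^s]\le\E[e^{-sS_i}]+\E[e^{(1-s)S_i};\tilde B_i\ne B_i].
\]
If $\tilde B_i\ne B_i$ and $S_i>0$, the stack was already incorrect when the packet was completed. Then $e^{S_i}\le\Xi$. Since $\Xi\ge1$ always, \eqref{eq:age2} gives
\[
\E[\eps_i(t)^s]\le2\,\E[\Xi e^{-sS_i}]\le O(1)\,e^{-h(t-t_i)}\,\E\big[\Psi\,\Xi\,e^{h(t-T_f)}\big].
\]
The proposition follows from \eqref{eq:stable}.

\subsection{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

Scaling $(E,\gamma)$ leaves $s$ unchanged, so by continuity we may assume that an encoder attains $(E,\gamma)$. Take $\theta=1$, or any $\theta\in[0,1]$ if $s\le1/2$. Put $a=\theta h/R$, $b=(1-\theta)s$, $r=1+a-b$ and $\beta=(1-b)/r$. In both cases $1-b\ge s$. We must show that $E_0(a,b)\ge h$.

Fix a large $t$, let $N=N(t)$, and condition on $U$. For $v\in\{0,1\}^N$ and $j\le t$, let $w_v(y^j)=\Pb(B^N=v,Y^j=y^j)$. Define
\[
\Phi(y^j)=\Big(\sum_{v:v_1=1}w_v(y^j)\Big)^b\Big(\sum_{v:v_1=0}w_v(y^j)^\beta\Big)^r .
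\]
Let $P'$ and $P$ be the distributions of the next input under the normalized weights in the first and second sum, respectively. By concavity of $x\mapsto x^b$,
\[
\sum_y\Phi(y^jy)=\Phi(y^j)\sum_y(P'W)(y)^b\Big[\sum_xP(x)W_x(y)^\beta\Big]^r\ge e^{-E_0(a,b)}\Phi(y^j).
\]
The initial value of $\Phi$ is $2^{(N-1)a-1}$. So the variable $\hat\Phi=\Phi(Y^t)/\Pb(Y^t|U)$ satisfies
\begin{equation}\label{eq:low}
\E[\hat\Phi]\ge2^{(N-1)a-1}e^{-tE_0(a,b)}=e^{t(\theta h-E_0(a,b))-O(1)}.
\end{equation}

Since $b+\beta r=1$, the variable $\hat\Phi$ is $\Phi$ evaluated on the posterior at time $t$. Let $\hat v$ be the string of the more likely values of the bits, and write $\eps_i=\eps_i(t)$. There are $2^{N-i}$ strings that first differ from $\hat v$ at position $i$, and their posterior mass is at most $\eps_i$. So the $\beta$-th powers of their posteriors sum to at most $2^{(N-i)(1-\beta)}\eps_i^\beta$. Treating the cases $\hat v_1=0$ and $\hat v_1=1$ separately, we get
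\[
\hat\Phi\le(N+1)^r\Big[\eps_1^b+\sum_{i\le N}\eps_1^b\,2^{(N-i)a}\eps_i^{1-b}\Big]+2^{Na}\eps_1^{1-b}.
\]
We have $2^{(N-i)a}\eps_i^{1-b}\le\big(e^{h(t-t_i+1)}\eps_i^s\big)^\theta$ and $\eps_1^b=(\eps_1^s)^{1-\theta}$. The last term is at most $e^{\theta ht}\eps_1^s$. H\"older's inequality and Lemma~\ref{lem:mom}(a) now give
\[
\E[\hat\Phi]\le t^{O(1)}e^{-(1-\theta)ht}.
\]
Comparison with \eqref{eq:low} as $t\to\infty$ yields $E_0(a,b)\ge h$.

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:thm}

Take $h_0$ from Lemma~\ref{lem:E0}(c), and let $h\le h_0$. Suppose that \eqref{eq:cond} holds. By Lemma~\ref{lem:E0}(b) and (c), Proposition~\ref{prop:ach} applies to $(\kappa h,\bar s)$ for every $\kappa\in(0,1)$. Lemma~\ref{lem:mom}(b) then shows that $(E,\gamma)$ is achievable.

Conversely, let the pair be achievable. If $s\le1/2$, Proposition~\ref{prop:conv} gives \eqref{eq:cond}. If $s>1/2$, its proof gives a $P$ with $E_0(h/R,0;P,z)\ge h$ for every $z$. Choose $z$ with $E_0(0,1/2;P,z)\ge h_0\ge h$. Concavity along the segment between these two points gives \eqref{eq:cond}. This proves the theorem.

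(i) Fix $E$ and let $\gamma\to0$, so that $s\to0$ and $h=sE$. By Lemma~\ref{lem:E0}(a), the left side of \eqref{eq:cond}, divided by $h$, tends to
\[
\min_\theta\max_{P,z}\Big[\theta\frac{I(P,W)}R+(1-\theta)\frac{D(PW\|W_z)}E\Big].
\]
Let $\mathcal K$ be the convex hull of the pairs $(I(P,W),D(PW\|W_z))$, a compact set. By the minimax theorem, the limit equals $\max_{(I,D)\in\mathcal K}\min\{I/R,D/E\}$. It is less than one if $E>\hal(R)$. It exceeds one if $E<\hal(R)$, since $R<C$ allows us to mix in a little of a capacity-achieving mode. The claim follows.

(ii) By Lemma~\ref{lem:E0}(a) and (b), $E_0(a,0)$ is bounded and $E_0(a,0)<aC$ for $a>0$. So $\foc(R)\to0$ as $R\uparrow C$. A pair that is achievable, or that satisfies \eqref{eq:cond}, has $h\le\foc(R)\le h_0$. The theorem therefore applies to it. For $\gamma\ge2\foc(R)$, the value of $E$ with $h=\foc(R)$ has $s\ge1/2$. It satisfies \eqref{eq:cond} by the concavity argument above.

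(iii) For $\lambda>1$, the bound $h\le\foc(R)$ gives $E\le\foc(R)\lambda/(\lambda-1)\to0$. Now let $\lambda\le1$. By (i) and monotonicity in $\gamma$, $\mathcal E\le\hal(R)$. By compactness of $\mathcal K$, this tends to $\hal(C)=\max_zD(Q^*\|W_z)>0$, where $Q^*$ is the capacity-achieving output distribution.

Fix $E<\hal(C)$ and a maximizing $z$. Since $h<\gamma\le\foc(R)$, some $P$ has $E_0(h/R,0;P,z)\ge h$. This forces $I(P,W)\ge R$, so $PW\to Q^*$ as $R\uparrow C$. Hence, for $R$ near $C$,
\[
E_0(0,s;P,z)=sD(PW\|W_z)+O(s^2)\ge sE=h .
\]
Concavity gives \eqref{eq:cond}.

\subsection{Proof of Proposition~\ref{prop:hardy}}\label{app:hardy}

By continuity, assume that an encoder attains $(E,\gamma_0)$ with erasures. Run it over the BSC $V$ with crossover probability $q$. Let $P_j$ be the conditional law of $X_j$ given $\mathcal F_{j-1}$ under $\Pb_V$. For a large integer $n$, define
\[
\mathcal I_n(t)=\frac1n\sum_{j\le nt}I(P_j,V),\qquad\mathcal D_n(t)=\frac1n\sum_{j\le nt}\max_xD(P_jV\|W_x).
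\]
Maximizing over all output distributions shows that $\alpha I(P,V)+D(PV\|W_x)\le\mu$ for all $P$ and $x$.

Fix $\delta>0$ and positive numbers $t'\le t$ and $x<\zeta t$. We show that, with $\Pb_V$-probability tending to one,
\begin{equation}\label{eq:impl}
\mathcal I_n(t')\le Rx-\delta\quad\Longrightarrow\quad D_qt'+\mathcal D_n(t)-\mathcal D_n(t')\ge E(t-x)-\delta .
\end{equation}
Times are rounded down to integers, and terms $o(n)$ are meant in probability.

Call the bits that arrive by time $nx$ the \emph{prefix}. Decode them at time $nt$, and erase if any of their decoders erases. Under $W$, the erasure probability is $O(e^{-n\gamma_0(t-x)})$ and the error probability is $O(e^{-nE(t-x)})$. Under $V$, the log-likelihood ratio of $\Pb_V$ to $\Pb_W$ is $nD_qt+o(n)$, and $D_qt<\gamma_0(t-x)$. So under $V$ the decoder outputs the true prefix with probability tending to one.

Draw $B'$ from the $V$-posterior of the source at time $nt'$, independently of everything else given $\mathcal F_{nt'}$. The conditional probability that it has the true prefix is
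\[
2^{-N(nx)}\,\Pb_V(Y^{nt'}|\text{prefix},U)\big/\Pb_V(Y^{nt'}|U).
\]
By Markov's inequality, the numerator probability is at most $e^{o(n)}\Pb_V(Y^{nt'}|B,U)=e^{-nt'H_b(q)+o(n)}$. The law of large numbers for martingales with bounded increments shows that the denominator is $\exp(-n\mathcal I_n(t')-nt'H_b(q)+o(n))$. Hence, outside an event of vanishing probability, the premise of \eqref{eq:impl} implies that the decoder outputs a prefix different from that of $B'$.

Now compare the law of $(B',U,Y^{nt})$ with the law of $(B,U,Y^{nt})$ under $W$. The logarithm of the density is
\[
\ln\frac{\Pb_V(Y^{nt'}|B',U)}{\Pb_W(Y^{nt'}|B',U)}+\sum_{nt'<j\le nt}\ln\frac{(P_jV)(Y_j)}{W(Y_j|X_j')},
\]
where $X'_j$ is the input that the encoder would send for $B'$. By the same law of large numbers, this is at most $n[D_qt'+\mathcal D_n(t)-\mathcal D_n(t')]+o(n)$. The event that the decoder errs relative to $B'$ while this logarithm is at most $n[E(t-x)-\delta/2]$ has probability $O(e^{-n\delta/2})$. This proves \eqref{eq:impl}.

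Choose realizations on which \eqref{eq:impl} holds for a growing list of rational parameters. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to nondecreasing Lipschitz functions $\mathcal I$ and $\mathcal D$ that vanish at $0$. They satisfy $\alpha\,d\mathcal I+d\mathcal D\le\mu\,dt$ and
\begin{equation}\label{eq:fluid}
D_qt'+\mathcal D(t)-\mathcal D(t')\ge E(t-x)\qquad\text{whenever }0<t'\le t\text{ and }\mathcal I(t')/R<x<\zeta t .
\end{equation}
For $t'=t$ the conclusion is false, because $E(1-\zeta)>D_q$. Hence $\mathcal I(t)\ge R\zeta t$ for all $t$.

Put $\tau_0=1$ and $\tau_{j+1}=\mathcal I(\tau_j)/(R\zeta)\ge\tau_j$. In \eqref{eq:fluid}, take $t'=\tau_j$ and let $t\downarrow\tau_{j+1}$. With $c_1=(E-\gamma_0)(1-\zeta)>0$, we obtain
\[
\mathcal D(\tau_{j+1})-\mathcal D(\tau_j)\ge c_1\tau_{j+1}+D_q(\tau_{j+1}-\tau_j).
\]
Also $\mathcal I(\tau_{j+1})-\mathcal I(\tau_j)=R\zeta(\tau_{j+2}-\tau_{j+1})$. The ratios $\lambda_j=\tau_{j+1}/\tau_j$ are bounded, since $\mathcal I$ is Lipschitz. They satisfy
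\[
\alpha R\zeta(\lambda_{j+1}-1)+c_1\le(\mu-D_q)(1-1/\lambda_j).
\]
In particular $\mu>D_q$, and the same inequality holds with both ratios replaced by $\lambda=\limsup_j\lambda_j$. So $\lambda>1$ and
\[
\mu-D_q\ge\alpha R\zeta\lambda+\frac{c_1\lambda}{\lambda-1}\ge\big(\sqrt{\alpha R\zeta}+\sqrt{c_1}\big)^2 .
\]

\subsection{Proof of Theorem~\ref{thm:ee}}\label{app:ee}

Let $0<h<h_R(s)$. By Lemma~\ref{lem:E0} and Proposition~\ref{prop:ach}, some encoder has $\E[\eps_i(t_i+d)^s]\le Ae^{-hd}$. For $T>0$, erase when $\eps_i(t_i+d)>e^{-Td}$. The erasure exponent is at least $h-sT$, and the error exponent is at least $h+(1-s)T$. This proves \eqref{eq:ee}. Since $\eps\le\eps^s$, a decision at delay $Kd$ errs with probability at most $Ae^{-hKd}$, which justifies the statement after the theorem.

Now let $W$ be a BSC with crossover probability $p<1/2$. We first show that for small $s$ the minimum in \eqref{eq:cond} at $h=h_R(s)$ is attained at a unique $\theta(s)\in(0,1)$, which is continuous in $s$ and falls under the first case of \eqref{eq:bsc}.

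By the proof of Corollary~\ref{cor}(i), $h_R(s)/s\to\hal(R)$ as $s\to0$. So for small $s$ we have $h_R(s)<h_0$, and \eqref{eq:cond} holds with equality. By Lemma~\ref{lem:E0}(b), $h_R$ is continuous there. Consider
\[
F(\theta,e,s)=s^{-1}E_0\big(\theta es/R,(1-\theta)s\big).
\]
As $s\to0$, it converges locally uniformly to the maximum of $\hat aI+\hat bD$, where $\hat a=\theta e/R$ and $\hat b=1-\theta$. The maximum is over the curve
\[
(I,D)=\big(H_b(y)-H_b(p),\,D(y\|\bar p)\big),\qquad p\le y\le1/2 .
\]
This curve has slope $-1-\ln(\bar p/p)/\ln((1-y)/y)$. It is smooth and strictly concave, and its slope at $I=R$ is finite and less than $-2$. So at $e=\hal(R)$ the limit has a unique minimizer $\theta_0\in(0,1)$, and there $\hat a>2\hat b$.

Near $(\theta_0,\hal(R),0)$, the first case of \eqref{eq:bsc} therefore applies:
\[
F=(\hat a-\hat b)\,\psi\big(-\hat b/(\hat a-\hat b)\big)-r\psi(\beta)/s .
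\]
The first term has a positive second derivative in $\theta$, since $\psi''>0$. As $\psi(1)=0$, the second term extends analytically to $s=0$, where it is linear in $\theta$. Thus $F$ is strictly convex in $\theta$ on a fixed neighborhood of that point. For small $s$, all minimizers lie in this neighborhood. So the minimizer is unique, and hence continuous in $s$.

Fix a small $s$. Put $h=h_R(s)$, $\theta=\theta(s)$, $a=\theta h/R$ and $b=(1-\theta)s$. In Proposition~\ref{prop:hardy}, choose $\alpha=a/b$ and $q=p^\beta/(p^\beta+\bar p^\beta)$. Then $\psi(\beta)=H_b(q)-\beta(H_b(q)+D_q)$, and \eqref{eq:bsc} becomes
\[
h=E_0(a,b)=D_q+b(\mu-D_q).
\]
Since $0<D_q=O(s^2)$, the number $\iota=1-D_q/h$ lies in $(0,1)$. Define
\[
\gamma_0(s)=\frac{D_q}{1-\theta\iota},\qquad T=\frac{h-\gamma_0(s)}s=\frac{h\iota(1-\theta)}{s(1-\theta\iota)}>0 .
\]
For $\gamma_0=\gamma_0(s)$ we have $\zeta=\theta\iota$ and
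\[
\mu-D_q=\frac{h\iota}{(1-\theta)s},\qquad\alpha R\zeta=\theta^2(\mu-D_q),\qquad T(1-\zeta)=(1-\theta)^2(\mu-D_q).
\]
So \eqref{eq:hardy} says exactly that $E-\gamma_0\le T$. Equality therefore holds in \eqref{eq:ee} at $\gamma_0(s)$. The function $\gamma_0(s)$ is positive and continuous, and tends to $0$ with $s$. Its values thus cover an interval $(0,\gamma_1(R))$.

\begin{thebibliography}{99}
\bibitem{LJ} A.~Lalitha and T.~Javidi, ``On error exponents of almost-fixed-length channel codes and hypothesis tests,'' arXiv:2012.00077, 2020.
\bibitem{Bur} M.~V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Peredachi Inf.}, vol.~12, no.~4, pp.~10--30, 1976.
\bibitem{Sah} A.~Sahai, ``Why do block length and delay behave differently if feedback is present?'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, pp.~1860--1886, 2008.
\bibitem{Hor} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, no.~3, pp.~136--143, 1963.
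\bibitem{Kud} B.~D. Kudryashov, ``Message transmission over a discrete channel with noiseless feedback,'' \emph{Probl. Peredachi Inf.}, vol.~15, no.~1, 1979.
\bibitem{SD} A.~Sahai and S.~C. Draper, ``The `hallucination' bound for the BSC,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{For} G.~D. Forney, ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2, pp.~206--220, 1968.
\bibitem{NZ} B.~Nakibo\u{g}lu and L.~Zheng, ``Errors-and-erasures decoding for block codes with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, pp.~24--49, 2012.
\bibitem{FL} ``Fixed-length feedback reliability of finite discrete memoryless channels,'' arXiv:2612.28071, 2026.
\bibitem{SM} A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.
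\bibitem{LKJK} A.~Lalitha, A.~Khina, T.~Javidi, and V.~Kostina, ``Real-time binary posterior matching,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{BNZ} S.~Borade, B.~Nakibo\u{g}lu, and L.~Zheng, ``Unequal error protection: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, 2009.
\bibitem{NGZC} B.~Nakibo\u{g}lu, S.~K. Gorantla, L.~Zheng, and T.~P. Coleman, ``Bit-wise unequal error protection for variable-length block codes with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.
\bibitem{GK} N.~Guo and V.~Kostina, ``Reliability function for streaming over a DMC with feedback,'' arXiv:2202.05770, 2022.
\bibitem{LTK} S.-H. Lee, V.~Y.~F. Tan, and A.~Khisti, ``Streaming data transmission in the moderate deviations and central limit regimes,'' arXiv:1512.06298, 2015.
\bibitem{Ahl} R.~Ahlswede, ``A constructive proof of the coding theorem for discrete memoryless channels with feedback,'' in \emph{Trans. Sixth Prague Conf. on Information Theory}, 1971.
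\bibitem{OW} J.~M. Ooi and G.~W. Wornell, ``Fast iterative coding techniques for feedback channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, 1998.
\bibitem{Sch} L.~J. Schulman, ``Communication on noisy channels: A coding theorem for computation,'' in \emph{Proc. IEEE FOCS}, 1992.
\bibitem{Bla} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, no.~1, pp.~1--8, 1956.
\bibitem{Gal} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Ari} E.~Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~99--105, 1996.
\bibitem{Har} E.~A. Haroutunian, ``A lower bound on the probability of error for channels with feedback,'' \emph{Probl. Peredachi Inf.}, vol.~13, no.~2, pp.~36--44, 1977.
\end{thebibliography}
\end{document}
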